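# A Kolmogorov Barrier for R-adaptive DeepONet and Registration: Lower Bounds for Noncommuting Hyperbolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** R-adaptive DeepONet and registration-based model reduction compose an $n$-term linear expansion with a parameter-dependent change of coordinates, in order to escape the slow convergence of linear reconstruction for hyperbolic equations. We show that slow convergence returns for multidimensional systems, even when time is the only parameter. Consider a symmetric hyperbolic system on the $d$-torus with constant, noncommuting coefficient matrices, and one initial datum drawn from a Gaussian random field of smoothness $s$. Almost surely, the best mean-square error of an R-adaptive DeepONet with $n$ trunk functions and mesh Jacobian at most $\Lambda$ is $(n\min\{\Lambda,n^d\})^{-s}$, up to logarithms. For bounded $\Lambda$ this is the rate of the vanilla DeepONet. If $0<s<1$, no uniformly bi-Lipschitz family of coordinate maps improves the vanilla exponent, even when the maps have no low-rank structure. When the matrices commute, the exponent does improve. We prove corresponding barriers for one three-dimensional acoustic wave whose initial pressure is the indicator of a set of finite perimeter, and for the worst small smooth solution of the multidimensional Euler equations.

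## 1. Introduction

Sound, electromagnetic waves and compressible flows are governed by hyperbolic systems of partial differential equations (PDEs). Such equations transport rough features without smoothing them, which makes families of solutions hard to compress. A method with linear reconstruction, such as proper orthogonal decomposition or DeepONet [14], approximates every solution in one $n$-dimensional space. For a travelling discontinuity its $L^2$ error decays only like $n^{-1/2}$ [9, 12, 17]. This is known as the Kolmogorov barrier; see [10] for a survey.

A widely used remedy is to deform the domain first. Transformed snapshot interpolation [26] and registration [23, 24] do this in model reduction. In operator learning, Zhu, Chen and Deng [27] proposed the R-adaptive DeepONet, in which one DeepONet produces a moving mesh and a second produces the solution on that mesh. They obtained the rate $n^{-3/2}$ for two one-parameter families of scalar solutions in one dimension. Rim and Welper [21] gave low-rank compositional representations for general one-dimensional convex scalar laws.

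The applications that motivate these methods are multidimensional systems, so one wants to know whether the improvement survives there. Interacting waves are known to cause practical difficulties for a single change of coordinates, and methods with several moving frames have been developed [13, 19]. To our knowledge, however, there is no algebraic lower bound along a single trajectory that allows both the deformation and the basis to be optimized. The general lower bounds for nonlinear reduction [4, 20] rest on metric entropy. They give no algebraic bound here, because a trajectory is a Hölder curve and its entropy numbers decay exponentially.

We prove such lower bounds and match them, up to logarithms, for noncommuting systems. For a constant-coefficient symmetric system on the torus and almost every Gaussian datum of smoothness $s$, the optimal R-adaptive errors are as follows, with logarithms omitted.

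| Coefficient matrices | Bounded mesh Jacobian | No bound on the Jacobian |
|---|---|---|
| all scalar | $0$ | $0$ |
| commuting, $\ell\ge2$ velocities | between $n^{-2s}$ and $n^{-s\ell/(\ell-1)}$ | the same bounds times $n^{-sd}$ |
| noncommuting | $n^{-s}$, the vanilla rate | $n^{-s(d+1)}$ |

The last row includes acoustics in dimension $d\ge2$ and Maxwell's equations. The extra factor $n^{-sd}$ can be obtained without aligning any waves, by storing different time intervals in different parts of the computational domain. For $0<s<1$ we also show that the rate $n^{-s}$ in the last row persists for arbitrary uniformly bi-Lipschitz meshes, however they are generated. We then treat a discontinuous acoustic wave and small smooth solutions of nonlinear systems.

Commutativity is also the condition found by Brenner [3] and Rauch [18] for $L^p$ and $BV$ estimates, and its link with linear eigenvalues is due to Motzkin and Taussky [16]. Our proofs evaluate an approximation on a small array of times and mesh nodes. On that array a dispersive wave carries more information than the approximation can hold. Counting low-rank matrices through polynomial sign patterns goes back to Warren [25] and to Alon, Frankl and Rödl [1]. Passing to a small submatrix in order to exploit limited randomness is an idea used by Goldreich and Tal [6] for Toeplitz matrices.

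Section 2 defines the errors, and Section 3 develops the counting method. Section 4 states the results, and Section 5 discusses their scope. The longer proofs are in the appendices.

## 2. Hyperbolic Systems and R-adaptive DeepONet

### 2.1. Problem setting

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $Z=[0,1]\times\mathbb T^d$ and $D=[0,1]^d$. We consider
$$
\partial_tu+\sum_{i=1}^dA_i\partial_iu=0\quad\text{on }Z,\qquad u(0)=u_0, \tag{2.1}
$$
with constant real symmetric $m\times m$ matrices $A_i$. Put $A(\eta)=\sum_i\eta_iA_i$.

The datum $u_0$ is fixed. The operator to be learned is $t\mapsto u(t)$, with $t$ uniform in $[0,1]$. Equivalently, the final time is fixed and the parameter scales the wave speeds. For scalar advection this is a family of translates, as in [27].

Let $P_k$ be the projection onto the Fourier modes $|\eta|<k$. We measure smoothness by the $B^s_{2,\infty}$ norm
$$
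\|f\|_{(s)}=\|f\|_{L^2}+\sup_{k\ge1}k^s\|f-P_kf\|_{L^2}.
$$
The flow of (2.1) is unitary and commutes with $P_k$. Summation over dyadic frequency shells gives, for every integer $r>s$,
$$
\|u(t)-P_ku(t)\|_{L^2}\le k^{-s}\|u_0\|_{(s)},\qquad
\|\nabla_{t,x}^rP_ku(t)\|_{L^2}\le Ck^{r-s}\|u_0\|_{(s)}. \tag{2.2}
$$

Let $\gamma_s=\mathcal N(0,(I-\Delta)^{-s-d/2})$, with $m$ independent components. Fields of this type are the usual inputs in operator learning. The energy in the shell $2^j\le|\eta|<2^{j+1}$ is at most $C2^{-j(2s+d)}$ times a chi-square variable with about $2^{jd}$ degrees of freedom. Chebyshev's inequality and the Borel–Cantelli lemma therefore give $\|u_0\|_{(s)}<\infty$ almost surely.

### 2.2. A brief introduction to R-adaptive DeepONet

A *mesh* is a Lipschitz map $y:D\to\mathbb R^d$, with $J=\det\nabla y\ge0$ almost everywhere, which modulo $\mathbb Z^d$ is injective on the interior of $D$ and maps $D$ onto $\mathbb T^d$. This covers orientation-preserving Lipschitz homeomorphisms of the cube and of the torus. The area formula gives
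$$
\int_DF(y(\xi))J(\xi)\,d\xi=\int_{\mathbb T^d}F(x)\,dx. \tag{2.3}
$$

An *R-adaptive system of size $n$* is a pair
$$
y_t(\xi)=\sum_{l=1}^n\alpha_l(t)\phi_l(\xi),\qquad
v_t(\xi)=\sum_{l=1}^n\beta_l(t)\tau_l(\xi), \tag{2.4}
$$
where each $y_t$ is a mesh with values in $[-2,2]^d$. The last condition is automatic for self-maps of $D$. The scalar trunk functions $\phi_l$ are Lipschitz, and the $\tau_l$ are Borel and square integrable. The branch functions $\alpha_l(t)\in\mathbb R^d$ and $\beta_l(t)\in\mathbb R^m$ are Borel. All of them may depend on $u_0$, and no bound is placed on the networks that realize them.

The error is defined by
$$
\mathcal E(u;y,v)^2=\int_0^1\|u(t)-v_t\circ y_t^{-1}\|_{L^2}^2\,dt
=\int_0^1\!\!\int_D|u(t,y_t(\xi))-v_t(\xi)|^2J_t(\xi)\,d\xi\,dt .
$$
For $1\le\Lambda\le\infty$, the *reconstruction error* $E^{\rm RA}_{n,\Lambda}(u)$ is the infimum of $\mathcal E$ over systems of size $n$ with $J_t\le\Lambda$. This constraint limits the expansion of mesh cells and allows arbitrary compression. We write
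$$
\Lambda_n=\min\{\Lambda,n^d\}.
$$
Taking $y_t=\mathrm{id}$ gives the reconstruction error $E_n(u)$ of the vanilla DeepONet.

The mesh in [27] is trained towards an equidistributed one, whereas we optimize over all meshes of the form (2.4). Taddei's $N$–$M$ width [23] is built on the same type of ansatz. Lower bounds for mean-square errors also hold for worst-case errors in $t$.

### 2.3. Variant models

Other registration methods generate the mesh by composition, by a flow, or by a separate optimization for each $t$. To include them, let $E^{\rm Lip}_{n,L}(u)$ be the infimum of $\mathcal E(u;y,v)$ over all $v$ as in (2.4) and all jointly Borel families of meshes with
$$
\operatorname{Lip}(y_t)\le L,\qquad J_t\ge1/L .
$$
There is no rank condition on $y$ and no regularity assumption in $t$. Every uniformly bi-Lipschitz family of meshes is admissible for some $L$.

## 3. Proposed Methodology: Sampling and Counting

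### 3.1. Tables of point values

For a positive integer $K$, divide $Z$ into half-open cubes of side $1/K$, called *cells*. Let $f^\#$ be the cellwise average of $f$. If $u$ solves (2.1), $0<s'<1$ and $s'\le s$, then
$$
\|u-u^\#\|_{L^2(Z)}\le CK^{-s'}\|u_0\|_{(s)},\qquad |u^\#|\le K^{d/2}\|u_0\|_{L^2}. \tag{3.1}
$$
The first bound follows from (2.2) and the Poincaré inequality for $P_Ku$ on each cell. The second is the Cauchy–Schwarz inequality.

A *$K$-field* is a random scalar function
$$
U(z)=g(z)+\Psi(z)\cdot X,\qquad z\in Z,
$$
with $g$ and $\Psi$ constant on cells. Here $X$ is a finite vector of independent standard Gaussians or of independent uniform signs, $g$ is independent of $X$, and $\Psi$ is deterministic with $|\Psi|\le1$. Its *kernel* is $\Gamma(z,z')=\Psi(z)\cdot\Psi(z')$.

A *table* of order $M$ assigns to each $i\in\{1,\dots,M\}^2$ a cell $z_i$, a weight $p_i\in[0,1]$ and a value $v_i\in\mathbb R$. For a set $S$ of indices, define
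$$
\Delta=\sum_ip_i|U(z_i)-v_i|^2,\qquad
\sigma_2(S)=\sum_{i\in S}p_i|\Psi(z_i)|^2,\qquad
\sigma_4(S)=\sum_{i,i'\in S}p_ip_{i'}\Gamma(z_i,z_{i'})^2 .
$$
We call $S$ *$(R,\kappa)$-spread* if $\sigma_2(S)\ge R$ and $\sigma_4(S)\le\kappa\sigma_2(S)$.

**Lemma 3.1.** *Fix a table and $R,\kappa>0$. Outside an event of probability at most $2\exp(-c_0R/\kappa)$, every $(R,\kappa)$-spread set satisfies $\Delta\ge\sigma_2(S)/8$. The constant $c_0>0$ is absolute.*

*Proof.* We use [22, Corollary 2.4]: for every fixed matrix $W$ and vector $h$,
$$
\mathbb P\{|WX-h|<\tfrac12\|W\|_{\rm HS}\}\le2\exp(-c\|W\|_{\rm HS}^2/\|W\|^2).
$$
It suffices to treat one spread set with the largest $\sigma_2$. Let $W$ have the rows $\sqrt{p_i}\,\Psi(z_i)$, $i\in S$. The squares of its singular values sum to $\sigma_2$, and their fourth powers sum to $\sigma_4$. Hence the squares exceeding $2\kappa$ sum to at most $\sigma_2/2$.

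Let $\Pi$ project onto the remaining left singular vectors. Then $\|\Pi W\|^2_{\rm HS}\ge\sigma_2/2$ and $\|\Pi W\|^2\le2\kappa$. Condition on $g$ and apply the quoted bound to $\Pi W$. ∎

We count tables with the following form of Warren's theorem [25]; see [5, Corollary 2.1].

**Lemma 3.2.** *A list of $N_1$ real polynomials of degree at most $q\ge1$ in $N_2$ variables has at most $(8eqN_1)^{N_2}$ sign vectors in $\{-1,0,1\}^{N_1}$.*

For an integer $Q\ge2$, let $[x]_Q$ denote $x$ truncated to $[-Q,Q]$ and rounded down to a multiple of $1/Q$. The entries of an $M\times M$ matrix of rank at most $n$ are quadratic in $2nM$ variables. Comparing them with the multiples of $1/Q$ in $[-Q,Q]$ gives, for $M\le Q$,
$$
\#\{([v_{ab}]_Q)_{a,b\le M}:\operatorname{rank}v\le n\}\le\exp(CnM\log Q). \tag{3.2}
$$

### 3.2. An obstruction for R-adaptive systems

The Jacobians of an R-adaptive system have a common majorant of controlled integral, even when $\Lambda=\infty$.

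**Lemma 3.3.** *Consider an R-adaptive system of size $n$ with $J_t\le\Lambda$, and let $\lambda=3\lceil\Lambda_n\rceil$. There is a positive probability density $w$ on $D$ such that, almost everywhere,*
$$
p(t,\xi):=\frac{J_t(\xi)}{\lambda w(\xi)}\le1,\qquad \int_0^1p(t,\xi)\,dt\le\frac3\lambda . \tag{3.3}
$$

*Proof.* We first find a probability density $w_0$ with $J_t\le\Lambda_nw_0$. If $\Lambda\le n^d$, take $w_0=1$.

Otherwise, the Cauchy–Binet formula puts all $J_t$ in one subspace of $L^1(D)$ of dimension $N\le\binom nd\le n^d$. Choose an Auerbach basis $f_1,\dots,f_N$, so that the $f_i$ and their coordinate functionals have norm one. Since $\|J_t\|_{L^1}=1$, we have $J_t\le\sum_i|f_i|$. Take $w_0=N^{-1}\sum_i|f_i|$.

In both cases $w=\frac13(1+w_0+\int_0^1J_t\,dt)$ satisfies (3.3). ∎

**Proposition 3.4.** *For $0<\omega\le1$ there are $C_1,c_1>0$, depending only on $d$ and $\omega$, with the following property. Let $n,\lambda,K,Q$ be positive integers, put $H=C_1n\log Q$, and assume $Q\ge\max\{2,K,2\lambda H\}$. Let $U$ be a $K$-field with*
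$$
\iint\Gamma((t,x),(t',x'))^2\,dx\,dx'\le\frac1{\lambda H^2}\quad\text{for all }t,t'. \tag{3.4}
$$
*Then, outside an event of probability at most $e^{-n}$, the following implication holds.*

*Suppose that $|U|\le Q$. Let $(y,v)$ be any R-adaptive system of size $n$ with scalar $v$, let $w$ be a positive probability density satisfying (3.3), and put $z(t,\xi)=(t,y_t(\xi))$. Suppose that a Borel set $\Sigma\subset[0,1]\times D$ satisfies*
$$
\iint_\Sigma|\Psi(z(t,\xi))|^2J_t(\xi)\,d\xi\,dt\ge\omega \tag{3.5}
$$
*and, for almost every $(t,\xi)\in\Sigma$,*
$$
\int_0^1\mathbf 1_\Sigma(t',\xi)\,p(t',\xi)\,\Gamma(z(t,\xi),z(t',\xi))^2\,dt'\le\frac1{\lambda H}. \tag{3.6}
$$
*Then $\mathcal E(U;y,v)\ge c_1$.*

The proof is in Appendix A. The exceptional event does not depend on the system, so the system may be chosen with full knowledge of $U$.

Condition (3.6) says that the field decorrelates along the path of a mesh node. It fails for scalar advection when the nodes travel with the wave. For a dispersive wave of high enough frequency it holds along every path.

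## 4. Theoretical Analysis

We write $a\lesssim b$ when $a\le Cb$ with $C$ independent of $n$ and $\Lambda$. The constant may depend on the system, $s$, $L$ and the fixed datum. The notation $a\simeq b$ means $a\lesssim b\lesssim a$.

### 4.1. Reconstruction error of R-adaptive DeepONets

#### 4.1.1. Noncommuting systems

**Theorem 4.1.** *Suppose that $A_1,\dots,A_d$ do not all commute, and let $s>0$. For $\gamma_s$-almost every $u_0$, all sufficiently large $n$ and all $\Lambda\in[1,\infty]$,*
$$
(\Lambda_n\,n\log^2n)^{-s}\lesssim E^{\rm RA}_{n,\Lambda}(u)\lesssim(\Lambda_n\,n)^{-s}.
$$
*The same bounds, with $\Lambda_n=1$, hold for $E_n(u)$.*

For fixed $\Lambda$, the best R-adaptive system therefore gains at most a power of $\log n$ over the best vanilla DeepONet. The upper bound is proved in Appendix B and the lower bound in Appendix C.

The next result removes the rank condition on the mesh. Its range includes $s=1/2$, the smoothness of a jump discontinuity in the scale $\|\cdot\|_{(s)}$.

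**Theorem 4.2.** *Suppose that $A_1,\dots,A_d$ do not all commute, and let $0<s<1$. For $\gamma_s$-almost every $u_0$, every $L\ge1$ and all sufficiently large $n$,*
$$
(n\log^3n)^{-s}\lesssim E^{\rm Lip}_{n,L}(u)\lesssim n^{-s}.
$$

The proof, in Appendix D, finds a scale at which the meshes are nearly affine and samples along a line segment at that scale.

#### 4.1.2. Commuting systems

Commuting symmetric matrices have a common orthonormal eigenbasis. In that case
$$
u(t,x)=\sum_{j=1}^\ell f_j(x-tV_j), \tag{4.1}
$$
where $V_1,\dots,V_\ell\in\mathbb R^d$ are the distinct joint eigenvalues and $f_j$ is the projection of $u_0$ onto the $j$th joint eigenspace. If $\ell=1$, a translating mesh gives zero error for $n\ge\max\{m,d+1\}$.

**Theorem 4.3.** *Let $d\ge1$ and $s>0$, and suppose that the $A_i$ commute and $\ell\ge2$. For $\gamma_s$-almost every $u_0$, all sufficiently large $n$ and all $\Lambda\in[1,\infty]$,*
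$$
(\Lambda_n\,n^2\log^2n)^{-s}\lesssim E^{\rm RA}_{n,\Lambda}(u)\lesssim(\Lambda_n\,n^{\ell/(\ell-1)})^{-s},
\qquad E^{\rm Lip}_{n,1}(u)\lesssim n^{-s\ell/(\ell-1)}.
$$

The proof is in Appendices B and E. The exponents for $E^{\rm RA}_{n,\Lambda}$ match when $\ell=2$, which includes the one-dimensional wave equation. Combining the three theorems gives a characterization.

**Corollary 4.4.** *Fix $s>0$ and $1\le\Lambda<\infty$. For $\gamma_s$-almost every $u_0$, the bound $E^{\rm RA}_{n,\Lambda}(u)=O(n^{-s-\varepsilon})$ holds for some $\varepsilon>0$ if and only if the $A_i$ commute. If $s<1$, the same is true of $E^{\rm Lip}_{n,L}(u)$ for every $L\ge1$.*

### 4.2. Approximation properties for concrete examples

#### 4.2.1. Acoustics with discontinuous data

Consider $u=(\varrho,\mathbf q)$ on $\mathbb T^3$, with pressure $\varrho$ and velocity $\mathbf q$:
$$
\partial_t\varrho+\operatorname{div}\mathbf q=0,\qquad\partial_t\mathbf q+\nabla\varrho=0,\qquad u_0=(\mathbf 1_\Omega,0). \tag{4.2}
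$$

**Theorem 4.5.** *There is a countable union $\Omega$ of disjoint balls, of finite perimeter, such that the solution of (4.2) satisfies*
$$
(\Lambda_n\,n)^{-1/2}(\log n)^{-3}\lesssim E^{\rm RA}_{n,\Lambda}(u)\lesssim(\Lambda_n\,n)^{-1/2}
$$
*for all sufficiently large $n$ and all $\Lambda\in[1,\infty]$. The same bounds, with $\Lambda_n=1$, hold for $E_n(u)$.*

For meshes with bounded Jacobian, the classical exponent $1/2$ thus reappears for one piecewise constant datum of bounded variation. The proof is in Appendix F.

#### 4.2.2. Compressible Euler equations

Consider $\partial_tu+\sum_iA_i(u)\partial_iu=0$ on $Z$, with coefficients that are smooth near a constant state $\bar u$. The system is *symmetrizable* if there is a smooth symmetric positive definite matrix $S(u)$ for which all $S(u)A_i(u)$ are symmetric.

**Theorem 4.6.** *Suppose that the system is symmetrizable and that the $A_i(\bar u)$ do not all commute. Let $s>d/2+1$ be an integer. For a sufficiently small fixed $\varepsilon_0>0$, let $\mathcal U$ be the set of classical solutions with $\|u_0-\bar u\|_{H^s}\le\varepsilon_0$. Then, for all sufficiently large $n$ and all $\Lambda\in[1,\infty]$,*
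$$
(\Lambda_n\,n\log^2n)^{-s}\lesssim\sup_{u\in\mathcal U}E^{\rm RA}_{n,\Lambda}(u)\lesssim(\Lambda_n\,n)^{-s}.
$$
*The same bounds, with $\Lambda_n=1$, hold for $\sup_{u\in\mathcal U}E_n(u)$.*

Here each solution is allowed its own trunk functions. The proof is in Appendix G.

The Euler equations for an ideal gas satisfy the hypotheses for $d\ge2$ at every state with positive density and pressure. Indeed, their symbol has the eigenvalues $\bar{\mathbf q}\cdot\eta\pm\bar c|\eta|$, where $\bar c>0$ is the sound speed, whereas commuting diagonalizable matrices give eigenvalues that are linear in $\eta$.

## 5. Conclusion and Discussion

For constant-coefficient symmetric systems with Gaussian data, an R-adaptive mesh with bounded Jacobian improves the convergence exponent exactly when the coefficient matrices commute. In the noncommuting case the wave decorrelates along every path that a mesh node can follow. The resulting lower bounds are independent of network size, training data and optimization. The upper bounds concern reconstruction only, and we make no claim about the cost of learning the branch and trunk functions.

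Several questions remain. We have not determined the logarithmic factors, and the bounds in Theorem 4.3 do not match for $\ell\ge3$. Theorem 4.2 is proved only for $s<1$. The datum in Theorem 4.5 has infinitely many interfaces, so it does not rule out fast convergence for finitely many smooth fronts. Finally, Shift-DeepONet and shifted proper orthogonal decomposition [13, 19] use several coordinate maps at once and are outside our lower bounds.

## Appendix A. Proof of Proposition 3.4

Put $M=\lceil\lambda H\rceil$ and $R=M^2/\lambda$. Take $C_1$ large enough that $H\ge200/\omega$. Then
$$
M\le2\lambda H\le Q,\qquad R\ge C_1nM\log Q .
$$

**Step 1: counting tables.** Given a system, a density $w$, times $t_1,\dots,t_M$ and nodes $\xi_1,\dots,\xi_M$, write
$$
z_{ab}=z(t_a,\xi_b),\qquad p_{ab}=p(t_a,\xi_b),\qquad v_{ab}=v_{t_a}(\xi_b).
$$
We use only samples for which the $\phi_l$ are differentiable at the nodes and $p_{ab}\in[0,1]$. The *rounded table* consists of the cells of $z_{ab}$, the weights $[p_{ab}]_Q$ and the values $[v_{ab}]_Q$.

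Regard the following $O(nM)$ real numbers as free variables:
$$
t_a,\quad\alpha_l(t_a),\quad\beta_l(t_a),\qquad
\phi_l(\xi_b),\quad\nabla\phi_l(\xi_b),\quad\tau_l(\xi_b),\quad\frac1{\lambda w(\xi_b)} .
$$
The quantities $t_a$, $y_{t_a}(\xi_b)$, $p_{ab}$ and $v_{ab}$ are polynomials of degree at most $2d+1$ in them. Since $y_{t_a}(\xi_b)\in[-2,2]^d$, the rounded table is determined by $O(M^2Q^2)$ comparisons of these polynomials with fixed thresholds. By Lemma 3.2, all systems, densities and samples together produce at most $\exp(CnM\log Q)$ rounded tables.

Apply Lemma 3.1 to each of them with the parameters $(\omega R/4,\,56/\omega)$. For large $C_1$, the total failure probability is at most
$$
2\exp(CnM\log Q-c_0\omega^2R/224)\le e^{-n}.
$$
Fix a realization of $U$ outside this event, with $|U|\le Q$.

**Step 2: choosing a sample.** Set $c_1^2=\omega/200$, and suppose that a system satisfying the hypotheses has error less than $c_1$. Draw the $t_a$ uniformly and the $\xi_b$ with density $w$, all independently. Let $S=\{(a,b):(t_a,\xi_b)\in\Sigma\}$. For the unrounded table,
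$$
\mathbb E\,\sigma_2(S)\ge\omega R,\qquad\mathbb E\,\Delta\le c_1^2R .
$$
In $\sigma_4(S)$, use (2.3) and (3.4) for the terms with $b\ne b'$. Use (3.6) for the terms with $b=b'$ and $a\ne a'$, and use $p,|\Psi|\le1$ on the diagonal. This gives
$$
\mathbb E\,\sigma_4(S)\le\frac{M^4}{\lambda^2}\cdot\frac1{\lambda H^2}+\frac{M^3}{\lambda}\cdot\frac1{\lambda H}+\frac{M^2}\lambda\le7R .
$$
Consequently some sample satisfies
$$
\sigma_2\ge\frac{\omega R}2+\frac\omega{28}\sigma_4+50\Delta . \tag{A.1}
$$

**Step 3: rounding.** Mark the quantities of the rounded table with a tilde. By (A.1),
$$
M^2/Q\le R/(2H)\le\sigma_2/200 .
$$
Hence $\tilde\sigma_2\ge\sigma_2/2\ge\omega R/4$ and $\tilde\sigma_4\le\sigma_4\le56\tilde\sigma_2/\omega$. Step 1 gives $\tilde\Delta\ge\sigma_2/16$.

On the other hand, truncation does not increase the error, because $|U|\le Q$. Therefore
$$
\tilde\Delta\le2\Delta+2M^2/Q^2\le\sigma_2/25+\sigma_2/100<\sigma_2/16,
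$$
a contradiction. ∎

## Appendix B. Proof of the upper bounds

We assume only that $\|u_0\|_{(s)}<\infty$. Let $r=\lfloor s\rfloor+1$, and divide $[0,1]$ into $k$ equal steps.

**Step 1: one time window.** On the step beginning at $i/k$, replace $u$ by the Taylor polynomial in time of $P_ku$ of degree $r-1$. By (2.2), the $L^2$ error is $O(k^{-s})$ at each time.

A window of $N$ consecutive steps needs $mrN$ scalar trunk functions. Thus $n$ functions cover a window with $N\simeq n$. Taking $k=N$ gives $E^{\rm Lip}_{n,L}\le E_n\lesssim n^{-s}$.

**Step 2: longer windows for commuting systems.** We use a digit construction of the kind that produces small sets containing progressions of every difference; see [8]. Let $N=q^\ell$. Write the steps of a window beginning at $i_0$ as
$$
i=i_0+\theta_1+\dots+\theta_\ell,\qquad\theta_j\in q^{j-1}\{0,\dots,q-1\}.
$$
On step $i$, translate space by $x_i=k^{-1}\sum_j\theta_jV_j$. By (4.1), the translated Taylor coefficients are linear combinations of the functions
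$$
\big((V_j\cdot\nabla)^hP_kf_j\big)(\,\cdot+x_i-iV_j/k),\qquad0\le h<r .
$$
The vector $x_i-iV_j/k$ does not depend on $\theta_j$, so it takes at most $q^{\ell-1}$ values in the window. Hence $mr\ell q^{\ell-1}$ scalar functions suffice, and $n$ functions cover a window with $N\simeq n^{\ell/(\ell-1)}$. Taking $k=N$ gives the bound for $E^{\rm Lip}_{n,1}$ in Theorem 4.3.

**Step 3: storing many windows.** Let $B=\lfloor\min\{\Lambda^{1/d},(n-1)/d\}\rfloor$, so that $B^d\simeq\Lambda_n$. Take $k=B^dN$. Label the windows by $\mathbf b\in\{1,\dots,B\}^d$, and call their trunk functions $\tau_{\mathbf b,l}$.

Put $I_b=[(b-1)/B,b/B)$ and $D_{\mathbf b}=\prod_jI_{b_j}$. For $0<\epsilon<1$ define
$$
h_b(x)=\int_0^x\big((1-\epsilon)B\,\mathbf 1_{I_b}+\epsilon\big),\qquad
Y_{\mathbf b}(\xi)=(h_{b_1}(\xi_1),\dots,h_{b_d}(\xi_d)).
$$
On step $i$ of window $\mathbf b$, use the mesh $Y_{\mathbf b}+x_i$. Here $x_i$ is reduced to $[0,1)^d$, and $x_i=0$ in the setting of Step 1. These meshes use $dB+1\le n$ trunk functions and have Jacobian at most $B^d\le\Lambda$.

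Define $\tau_l=\tau_{\mathbf b,l}\circ Y_{\mathbf b}$ on each $D_{\mathbf b}$, and keep the coefficients from Step 1 or Step 2. During window $\mathbf b$, the earlier approximation is reproduced on the image of $D_{\mathbf b}$.

The Jacobian of $Y_{\mathbf b}$ is at least $1$ on $D_{\mathbf b}$, so the $\tau_l$ are bounded in $L^2$ uniformly in $\epsilon$. It is at most $\epsilon B^{d-1}$ elsewhere. Since $u\in L^2(Z)$, the remaining contribution to the error tends to zero with $\epsilon$. Therefore $E^{\rm RA}_{n,\Lambda}\lesssim(\Lambda_nN)^{-s}$. ∎

## Appendix C. Proof of the lower bound in Theorem 4.1

**Step 1: a curved eigenvalue.** Choose $\eta_0\ne0$ at which $A(\eta)$ has the largest number of distinct eigenvalues. Near $\eta_0$, the eigenvalues $\mu_j$ have constant multiplicities $m_j$, and they and their projectors $\Pi_j$ are smooth.

Suppose that every $\mu_j$ has zero Hessian at $\eta_0$. Differentiate $\operatorname{tr}A(\eta)^2=\sum_jm_j\mu_j(\eta)^2$ twice in a direction $\nu$, and use $\Pi_jA(\nu)\Pi_j=(\partial_\nu\mu_j)\Pi_j$. At $\eta_0$ this gives
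$$
\|A(\nu)\|_{\rm HS}^2=\sum_jm_j(\partial_\nu\mu_j)^2=\sum_j\|\Pi_jA(\nu)\Pi_j\|_{\rm HS}^2 .
$$
The off-diagonal blocks of $A(\nu)$ thus vanish, and $A(\nu)=\sum_j(\partial_\nu\mu_j)\Pi_j$ for every $\nu$. The matrices would then commute.

Hence some eigenvalue $\mu$ satisfies $\partial_\nu^2\mu(\eta_0)\ne0$, where $\nu$ is a coordinate vector or a sum of two distinct coordinate vectors. Let $e$ be a unit eigenvector for $\mu(\eta_0)$. Choose a small closed cube $O$ around $\eta_0$, disjoint from $-O$, on which $\partial_\nu^2\mu\ne0$ and there is a real unit eigenvector $r(\eta)$ for $\mu(\eta)$ with $e\cdot r(\eta)\ge1/2$. On the cone over $O$, take $\mu$ and $r$ homogeneous of degrees one and zero.

**Step 2: extracting a $K$-field.** For large $k$, let $\mathcal B_k=\mathbb Z^d\cap kO$, so that $\#\mathcal B_k\simeq k^d$. Put
$$
\vartheta_\eta=2\pi(\eta\cdot x-t\mu(\eta)),\qquad
\Psi_0(t,x)=(\#\mathcal B_k)^{-1/2}(\cos\vartheta_\eta,\sin\vartheta_\eta)_{\eta\in\mathcal B_k}.
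$$
The functions $r(\eta)\cos\vartheta_\eta$ and $r(\eta)\sin\vartheta_\eta$ solve (2.1). At $t=0$ they are orthogonal eigenfunctions of the covariance of $\gamma_s$. Their coefficients in $u$ are therefore independent Gaussians with variances $\simeq k^{-2s-d}$, independent of the rest of $u$.

Their contributions to $e\cdot u$ have coefficients of variance at least $c_2^2k^{-2s}/\#\mathcal B_k$, for a fixed $c_2>0$. On an enlarged probability space, split each such coefficient into two independent Gaussians, one of which has exactly this variance. We obtain
$$
e\cdot u=c_2k^{-s}(g_0+\Psi_0\cdot X),
$$
with $X$ standard Gaussian and independent of $g_0$. Consequently
$$
U=c_2^{-1}k^s\,e\cdot u^\# \tag{C.1}
$$
is a $K$-field with $\Psi=\Psi_0^\#$. Since $|\Psi_0|=1$ and $\operatorname{Lip}\Psi_0\le Ck$, there is a constant $B_0\ge1$ such that $|\Psi|^2\ge1/2$ whenever $K\ge B_0k$.

**Step 3: decorrelation.** We claim that, uniformly for $K\ge B_0k$,
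$$
\Gamma((t,x),(t',x'))^2\le\frac C{1+k|t-t'|}, \tag{C.2}
$$
and that every ball $\mathcal O\subset\mathbb T^d$ of radius $\rho\ge1/k$ satisfies
$$
\int_{\mathcal O}\Gamma((t,x),(t',x'))^2\,dx'\le Ck^{-d}\min\Big\{1,\frac\rho{|t-t'|}\Big\}. \tag{C.3}
$$

Before averaging, the kernel is $\operatorname{Re}F(t-t',x-x')$, where $F=(\#\mathcal B_k)^{-1}\sum_\eta e^{\mathrm i\vartheta_\eta}$. Choose $j$ with $\nu_j=1$, and write $\eta=\eta'+h\nu$ with $\eta'_j=0$ and $h\in\mathbb Z$. Then
$$
F(t,x)=\frac1{\#\mathcal B_k}\sum_{\eta'}e^{2\pi\mathrm i\eta'\cdot x}
\sum_he^{2\pi\mathrm i(h\,\nu\cdot x-t\mu(\eta'+h\nu))}.
$$
There are $O(k^{d-1})$ inner sums, each over an interval of length $O(k)$.

Van der Corput's test [7, Theorem 2.2] states that $|\sum_he^{2\pi\mathrm if(h)}|\lesssim N\delta^{1/2}+\delta^{-1/2}$ if $|f''|\simeq\delta$ on an interval of length at most $N$, where $N\ge1$. Here $\delta=|t|/k$ and $|t|\le1$. Together with the trivial bound, this shows that each inner sum is $O(k(1+k|t|)^{-1/2})$. Hence $|F|^2\le C/(1+k|t|)$.

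Now use $\nu\cdot x$ and $(x_i)_{i\ne j}$ as coordinates on the torus. For fixed $\nu\cdot x$, Parseval's identity bounds the integral of $|F|^2$ in the other coordinates by $Ck^{1-d}/(1+k|t|)$. On a ball of radius $\rho$, the coordinate $\nu\cdot x$ ranges over a set of length at most $3\rho$. Also $\int_{\mathbb T^d}|F|^2=1/\#\mathcal B_k$.

This proves both claims before averaging. Jensen's inequality preserves them up to constants, because cells have diameter $O(1/k)$.

**Step 4: conclusion.** Let $s'=\min\{s,1/2\}$. Fix integers $P>(d+4)s/s'$ and $P'>(d+3)s+Pd$. Set $K=n^P$, $Q=n^{P'}$ and $\omega=1/2$, so that $H\simeq n\log n$.

By (3.1), for large $n$ and uniformly in $k\le n^{d+3}$ and $\lambda\le3n^d$,
$$
K\ge B_0k,\qquad Q\ge\max\{K,2\lambda H\},\qquad|U|\le Q,\qquad\|u-u^\#\|_{L^2(Z)}=o(k^{-s}). \tag{C.4}
$$
Choose $k=\lceil C\lambda H\log n\rceil$ with $C$ large. Noncommutativity forces $d\ge2$, so (C.3) gives (3.4). With $\Sigma=[0,1]\times D$, condition (3.5) follows from $|\Psi|^2\ge1/2$. By (C.2), the integral in (3.6) is $O(k^{-1}\log k)$, so (3.6) holds for every family of meshes.

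The failure probabilities in Proposition 3.4 are summable over all $n$ and all integers $\lambda\le3n^d$. Almost surely, its conclusion therefore holds for all large $n$ and all such $\lambda$. Lemma 3.3, (C.1) and (C.4) give
$$
E^{\rm RA}_{n,\Lambda}(u)\ge c_1c_2k^{-s}-\|u-u^\#\|_{L^2(Z)}\gtrsim(\Lambda_n\,n\log^2n)^{-s}.
$$
This conclusion involves only $u_0$, so it holds $\gamma_s$-almost surely. Finally, $E_n\ge E^{\rm RA}_{n,1}$ for $n\ge d$. ∎

## Appendix D. Proof of the lower bound in Theorem 4.2

Fix integers $L\ge1$ and $B\ge B_0$. Step 3 selects integers $G\ge2$ and $I$ and a constant $C_3$, all independent of $n$ and of the mesh. Let $M$ be the least multiple of $G$ above $C_3n\log n$, and put
$$
k_i=M\lceil\log^2n\rceil G^i\quad(0\le i\le I),\qquad Q=n^{d+3}.
$$
At frequency $k=k_i$ we use the field (C.1) with $K=Bk$. For large $n$ we have $K\le n^2$ and $M/k\le1/2$, and (3.1) gives $|U|\le Q$.

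Consider an admissible pair $(y,v)$, normalized so that $y_t(0)\in[0,1)^d$. Extend $y_t$ and $v_t$ by even reflection to $2\mathbb Z^d$-periodic functions. This preserves the Lipschitz constant of $y_t$ and the rank of $v$.

Let $t,t_1,\dots,t_M$ be uniform in $[0,1]$, let $\xi_0$ be uniform in $\mathbb R^d/2\mathbb Z^d$, and let $\theta$ be uniform in the unit ball, all independently. Put
$$
\xi_b=\xi_0+b\theta/k,\qquad y_{ab}=y_{t_a}(\xi_b),\qquad z_{ab}=(t_a,y_{ab}),\qquad v_{ab}=v_{t_a}(\xi_b).
$$
Each $\xi_b$ is uniform and independent of $\theta$. Since $J_t\ge1/L$, each $z_{ab}$ has density at most $L$ on $Z$.

**Step 1: a scale at which the mesh is nearly affine.** We use the pigeonhole argument of quantitative differentiation; compare [2]. Define
$$
\mathcal D(h)=h^{-2}\,\mathbb E|y_t(\xi_0+h\theta)-y_t(\xi_0)|^2\in[0,L^2].
$$
Consider the slopes $\varsigma_b=k(y_t(\xi_{b+1})-y_t(\xi_b))$ in a block of $G$ consecutive indices, and let $\bar\varsigma$ be their mean. Translation invariance gives
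$$
\mathbb E\,\frac1G\sum_b|\varsigma_b-\bar\varsigma|^2=\mathcal D(1/k)-\mathcal D(G/k).
$$
The right sides telescope over $k=k_1,\dots,k_I$, so one of them is at most $L^2/I$. Use this $k$ for the given mesh.

Let $\bar y_{ab}$ be the piecewise linear interpolant of $b\mapsto y_{ab}$ with knots $0,G,\dots,M$. Then
$$
\mathbb E|y_{ab}-\bar y_{ab}|\le\frac{GL}{k\sqrt I}. \tag{D.1}
$$

**Step 2: correlations in the sample.** Suppose that $j=|b-b'|\ge1$, and condition on $t_a$, $t_{a'}$ and $\xi_b$. Then $\xi_{b'}$ is uniform in a ball of radius $j/k\le1/2$. Up to a null set, this ball is covered by $2^d$ reflected copies of $D$. Its image under $y_{t_{a'}}$ lies in a ball of radius $Lj/k$. By (2.3), the lower bound on the Jacobian and (C.3),
$$
\mathbb E\big[\Gamma(z_{ab},z_{a'b'})^2\mid t_a,t_{a'},\xi_b\big]\le C_Lj^{-d}\min\Big\{1,\frac j{k|t_a-t_{a'}|}\Big\}.
$$
For $a=a'$ this is summable in $j$, because $d\ge2$. For $a\ne a'$ its expectation is at most $C_Lj^{1-d}k^{-1}\log k$. Using (C.2) for $b=b'$, we obtain
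$$
\mathbb E\sum_{a,b,a',b'=1}^M\Gamma(z_{ab},z_{a'b'})^2\le C_LM^2\Big(1+\frac{M\log^2k}k\Big)\le\kappa_0M^2. \tag{D.2}
$$
For large $n$, the constant $\kappa_0$ depends only on $L$ and the system.

**Step 3: a small family of tables.** Put $\chi=c_0/(320\kappa_0)$, and choose the constants in the following order.

1. Choose $0<\delta\le1/2$ so that a set of size $M^2$ has at most $e^{\chi M^2}$ subsets of size at most $\delta M^2$, for every $M$. Put $\epsilon=\delta/(32dL)$.
2. Choose $G$ so that $dG^{-1}\log(2LGB/\epsilon+5)\le\chi$.
3. Choose $I$ so that $GBL/(\epsilon\sqrt I)\le\delta/8$.
4. Choose $C_3$ so that the right side of (3.2) is at most $e^{\chi M^2}$.

Round the values $y_{ab}$ at the knots to the lattice $(\epsilon/K)\mathbb Z^d$, and interpolate linearly in $b$ to obtain $\tilde y_{ab}$. Form the table whose cells contain $(t_a,\tilde y_{ab})$ and whose values are $[v_{ab}]_Q$. Give an entry weight $1$ if its cell also contains $z_{ab}$, and weight $0$ otherwise.

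For each fixed $k$, we count the tables with at most $\delta M^2$ zero weights that arise from any pair $(y,v)$ and any sample.

- The weights have at most $e^{\chi M^2}$ possibilities, and so do the values.
- Each rounded knot has at most $(2LGB/\epsilon+5)^d$ possibilities given its predecessor. All the increments together have at most $e^{\chi M^2}$ possibilities.
- The time cells and the first knots have $\exp(O(M\log n))\le e^{\chi M^2}$ possibilities for large $n$.

There are thus at most $e^{4\chi M^2}$ tables. Apply Lemma 3.1 to each of them with the parameters $(M^2/4,16\kappa_0)$, at all $I$ frequencies. The total failure probability is at most $2Ie^{-\chi M^2}$, which is summable in $n$. Almost surely, for every pair of integers $L$ and $B$, the conclusion of the lemma holds for all these tables once $n$ is large.

**Step 4: conclusion.** Fix such a realization. An entry has weight zero only if $|y_{ab}-\bar y_{ab}|>\epsilon/K$, or if some coordinate of $y_{ab}$ is within $2\epsilon/K$ of a cell boundary. By (D.1) and the density bound, this has probability at most
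$$
\frac{GBL}{\epsilon\sqrt I}+4dL\epsilon\le\frac\delta4 .
$$

Let $v$ be scalar and write $\mathcal E=\mathcal E(U;y,v)$. Then $\mathbb E|U(z_{ab})-v_{ab}|^2\le L\mathcal E^2$. By Markov's inequality, some sample has all three of the following properties:

- at most $\delta M^2$ weights are zero;
- the sum in (D.2) is at most $4\kappa_0M^2$;
- $\sum_{a,b}|U(z_{ab})-v_{ab}|^2\le4LM^2\mathcal E^2$.

Since $|\Psi|^2\ge1/2$, the full index set of its table is $(M^2/4,16\kappa_0)$-spread. Step 3 gives
$$
M^2/32\le8LM^2\mathcal E^2+2M^2/Q^2,
$$
so $\mathcal E^2\ge1/(512L)$ for large $n$.

Return to vector-valued $v$, and apply this to $c_2^{-1}k^se\cdot v$. Because $s<1$, we may use (3.1) with $s'=s$:
$$
\mathcal E(u;y,v)\ge k^{-s}\Big(\frac{c_2}{\sqrt{512L}}-CB^{-s}\|u_0\|_{(s)}\Big).
$$
Choose $B$ so that the bracket is positive. Since $k\le k_I\lesssim n\log^3n$, the theorem follows. ∎

## Appendix E. Proof of the lower bound in Theorem 4.3

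Take joint unit eigenvectors with velocities $V_1\ne V_2$. For each of them, carry out Step 2 of Appendix C with $O=[1,2]^d$ and $\mu(\eta)=V_j\cdot\eta$. Use $K$ and $Q$ from Step 4 there, with $\omega=1/8$ and $k=\lceil C\lambda H^2\rceil$ for a large $C$. We obtain two $K$-fields that satisfy (C.4). They satisfy (3.4) by Parseval's identity, because $k^d\ge C\lambda H^2$.

Summing geometric series, and then averaging over cells, shows that their kernels obey
$$
\Gamma_j((t,x),(t',x'))^2\lesssim\prod_{i=1}^d\big(1+k\operatorname{dist}(\zeta_i,\mathbb Z)\big)^{-2},\qquad
\zeta=(x-tV_j)-(x'-t'V_j). \tag{E.1}
$$

Divide $\mathbb T^d$ into boxes of side $1/k$. Given a system and a node $\xi$, call a box *$j$-heavy* if
$$
\int_0^1p(t,\xi)\,\mathbf 1\{y_t(\xi)-tV_j\text{ lies in the box}\}\,dt>\frac\epsilon{\lambda H}.
$$
By (3.3), at most $3H/\epsilon$ boxes are $j$-heavy. Let $\Sigma_j$ be the set of $(t,\xi)$ for which $y_t(\xi)-tV_j$ is not in a $j$-heavy box. The suprema of the right side of (E.1) over the boxes have a bounded sum. Hence $\Sigma_j$ satisfies (3.6) for the $j$th field if $\epsilon$ is a small constant.

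Outside $\Sigma_1\cup\Sigma_2$, the point $t(V_2-V_1)\in\mathbb T^d$ lies in one of $O(H^2)$ sets of diameter $O(1/k)$, which depend only on $\xi$. For each $\xi$, these times have measure $O(H^2/k)$. Since $J_t\le\lambda w$, the complement of $\Sigma_1\cup\Sigma_2$ has $J_t\,d\xi\,dt$-measure $O(\lambda H^2/k)$. This is at most $1/2$ for large $C$.

One of the sets $\Sigma_j$ therefore has measure at least $1/4$, and it satisfies (3.5). Apply Proposition 3.4 to both fields and conclude as in Appendix C, now with $k\simeq\Lambda_nn^2\log^2n$. ∎

## Appendix F. Proof of Theorem 4.5

Let $T=[1/8,1/4)$, and let $j_0$ be large. For a generation $j\ge j_0$, write
$$
k=2^j,\qquad r=1/k,\qquad N=\lfloor k^2/j^2\rfloor,\qquad K=k^3 .
$$

**Step 1: placing the balls.** To a cell in $T\times\mathbb T^3$ with centre $(t,x)$, associate the shell
$$
S(t,x)=\{\zeta\in\mathbb T^3:|\operatorname{dist}(\zeta,x)-t|\le2r\}.
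$$
Any two such shells satisfy
$$
|S(t,x)\cap S(t',x')|\le\frac{Cr^2}{r+\operatorname{dist}(x,x')+|t-t'|}. \tag{F.1}
$$
To see this, consider two centres in $\mathbb R^3$ at distance $h>0$. In terms of the distances $\rho_1,\rho_2$ to them, the volume element is $2\pi\rho_1\rho_2h^{-1}d\rho_1d\rho_2$. The intersection therefore has volume $O(\min\{r,r^2/h\})$, and it is empty unless $|t-t'|\le h+4r$. Only boundedly many lifts contribute on the torus.

Choose the generations successively. For generation $j$, draw $N$ independent uniform centres. A binomial variable is at least $x$ with probability at most $2^{-x}$, provided $x$ is at least six times its mean. There are at most $K^8=2^{24j}$ pairs of cells. With probability at least $3/4$, every intersection $S\cap S'$ therefore contains at most
$$
6N|S\cap S'|+25j \tag{F.2}
$$
centres.

Discard each centre whose ball of radius $r$ meets another ball of the same or an earlier generation. A given centre is discarded with probability at most $C\sum_{i\ge j_0}4^i8^{-i}\le1/8$. With probability at least $3/4$, at least half of the centres remain. Fix an outcome with both properties, and call the retained set $\mathcal P_j$.

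Give all retained centres independent uniform signs $X_\zeta$, and let $\Omega$ be the union of the balls with sign $+1$. Its perimeter is at most $4\pi\sum_jj^{-2}$. Hence $\|\mathbf 1_\Omega(\cdot+h)-\mathbf 1_\Omega\|_{L^2}^2\le C|h|$. Averaging over $|h|\le1/k$ and using Parseval's identity gives $\|u_0\|_{(1/2)}\le C$. Appendix B now yields the upper bounds.

**Step 2: the field of one generation.** For $t\in T$, the radial form of d'Alembert's formula shows that the ball centred at $\zeta\in\mathcal P_j$ generates the pressure
$$
\psi_\zeta(t,x)=\frac{\rho-t}{2\rho}\,\mathbf 1\{|\rho-t|<r\},\qquad\rho=\operatorname{dist}(x,\zeta).
$$
Thus $|\psi_\zeta^\#|\le Cr$, and $\psi^\#_\zeta$ vanishes on a cell unless $\zeta$ lies in the shell of that cell. Moreover $\psi_\zeta^\#\gtrsim r$ where $r/2<\rho-t<3r/4$. It follows that $\int_{T\times\mathbb T^3}|\psi_\zeta^\#|^2\gtrsim r^3$.

Since $Nr\gtrsim j$, the bounds (F.1) and (F.2) give $\sum_\zeta|\psi_\zeta^\#|^2\le a^2$ on $T\times\mathbb T^3$, where
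$$
a=C(Nr^3)^{1/2}\simeq k^{-1/2}/j .
$$
Each ball enters $\varrho$ with the coefficient $(1+X_\zeta)/2$. Therefore
$$
U=2a^{-1}\mathbf 1_T\varrho^\#
$$
is a $K$-field with $\Psi=a^{-1}\mathbf 1_T(\psi_\zeta^\#)_{\zeta\in\mathcal P_j}$. It satisfies $\int_Z|\Psi|^2\ge\omega$ for an absolute constant $\omega>0$. Using (F.1) and (F.2) again,
$$
|\Gamma((t,x),(t',x'))|\lesssim\frac1{1+k\operatorname{dist}(x,x')+k|t-t'|}+\frac{j^3}k .
$$
The function $\operatorname{dist}(x,x')^{-2}$ is integrable in three dimensions. Consequently
$$
\iint\Gamma^2\,dx\,dx'\lesssim\frac{j^6}{k^2},\qquad\int_0^1\sup_{x,x'}\Gamma^2\,dt'\lesssim\frac1k . \tag{F.3}
$$

**Step 3: conclusion.** Given $n$ and $\lambda\le3n^3$, use the generation for which $k$ is the least power of two above $C\lambda n\log^4n$. Put $Q=n^{30}$. For large $n$ we have $k\le n^5$ and $j\simeq\log n$, and (3.1) gives $|U|\le k^6\le Q$.

For large $C$, (F.3) implies (3.4) and (3.6) with $\Sigma=[0,1]\times D$, and (3.5) holds by Step 2. Multiplying $v_t$ by $\mathbf 1_T(t)$ does not increase the size of a system. By Lemma 3.3, Proposition 3.4 and the Borel–Cantelli lemma, almost every choice of signs satisfies
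$$
E^{\rm RA}_{n,\Lambda}(u)\ge\tfrac12c_1a-CK^{-1/2}\gtrsim(\Lambda_n\,n)^{-1/2}(\log n)^{-3}
$$
for all large $n$ and all $\Lambda$. ∎

## Appendix G. Proof of Theorem 4.6

After an affine change of the unknown, we may assume that $\bar u=0$ and that the $A_i(0)$ are symmetric. This changes errors by constant factors and $n$ by at most one.

The classical existence and energy theory [11; 15, Chapter 2] shows that data with $\|u_0\|_{H^s}\le\varepsilon_0$ have a classical solution on $[0,1]$, with
$$
\|u(t)\|_{L^2}\le C\|u_0\|_{L^2},\qquad
\|\nabla u(t)\|_{L^\infty}+\sum_{i=0}^s\|\partial_t^iu(t)\|_{H^{s-i}}\le C\|u_0\|_{H^s}. \tag{G.1}
$$
Taylor expansion in time of degree $s-1$, followed by Step 3 of Appendix B, proves the upper bounds.

For the lower bound, apply Appendix C to the matrices $A_i(0)$, with $\lambda=3\lceil\Lambda_n\rceil$ and the same $k$, $K$ and $Q$. With independent standard Gaussians $X_\eta,X'_\eta$, the function
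$$
f(t,x)=(\#\mathcal B_k)^{-1/2}\sum_{\eta\in\mathcal B_k}\frac{r(\eta)}{e\cdot r(\eta)}\big(X_\eta\cos\vartheta_\eta+X'_\eta\sin\vartheta_\eta\big)
$$
solves the linearized system. The function $e\cdot f^\#$ is a $K$-field with $g=0$ and the same $\Psi$ as in (C.1).

Since $\mathbb E\|f(0)\|_{L^2}^2\le4$, we have $\|f(0)\|_{L^2}\le3$ with probability at least $1/2$. Fix such a realization outside the exceptional event of Proposition 3.4. Then $|e\cdot f^\#|\le Q$ and $\|f-f^\#\|_{L^2(Z)}\le Ck/K$. Hence $E^{\rm RA}_{n,\Lambda}(f)\ge c_1/2$ for large $n$.

Take $u_0=\varepsilon k^{-s}f(0)$, so that $\|u_0\|_{H^s}\le C\varepsilon$. Duhamel's formula for the unitary linear flow and (G.1) give
$$
\|u(t)-\varepsilon k^{-s}f(t)\|_{L^2}\le C\sup_{t'}\|u(t')\|_{L^2}\|\nabla u(t')\|_{L^\infty}\le C\varepsilon^2k^{-s}.
$$
For a sufficiently small fixed $\varepsilon$, the solution belongs to $\mathcal U$ and
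$$
E^{\rm RA}_{n,\Lambda}(u)\ge\tfrac14c_1\varepsilon k^{-s}\simeq(\Lambda_n\,n\log^2n)^{-s}.
$$
This completes the proof. ∎
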